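# Approximate Closure Liftings

Claude

*Autonomous unpublished manuscript*

### Composition without Witness Functions, and Uniqueness for Relaxations of Differential Privacy

**Abstract.** Sato, Barthe, Gaboardi, Hsu and Katsumata proved that a reflexive, composable and additive family of divergences induces a graded monad on spans of measurable spaces. Their composition rule needs a measurable function that selects witnesses. We construct a graded monad on arbitrary relations between arbitrary measurable spaces that needs no such function. It contains their lifting, and its construction uses only the unit and composition laws on finite sets.

For standard, Rényi, zero-concentrated and truncated concentrated differential privacy, our lifting is the largest one that reflects the divergence and gives no mass to measurable sets of unrelated points. It is the only such lifting that is closed under setwise limits. For the three relaxations we describe it by an explicit inequality, and show that one biased coin flip detects every violation of that inequality. This determines the witness-free (codensity) liftings for these relaxations. We also show in ZFC that the unmodified 2-witness lifting does not compose on arbitrary relations.

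## 1 Introduction

Differential privacy (DP) [10] is usually verified by splitting a program into pieces and adding up their privacy costs. The same method applies to Rényi DP (RDP) [17], zero-concentrated DP (zCDP) [7] and truncated concentrated DP (tCDP) [6]. Relational program logics justify it with a *graded lifting*, which turns a relation on states and a privacy budget into a relation on distributions.

Two constructions cover these relaxations for continuous distributions. The *approximate span-lifting* of Sato, Barthe, Gaboardi, Hsu and Katsumata [21] relates two measures when they have a pair of close witness measures. The main theorem of [21] makes it a graded monad, provided that every morphism carries a measurable choice of witnesses. The *codensity lifting* of Sato and Katsumata [22] needs no witnesses. It is instead an intersection over all private continuations into all output spaces.

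The authors of [21] asked for a witness-free lifting for RDP, zCDP and tCDP with a concrete parameter and a usable description, as is known for DP [20]. An apparent obstacle is that post-processing into a fixed finite set does not determine Rényi divergence [3].

We introduce the *approximate closure lifting*: the closure, under setwise convergence, of the pairs of measures that have finitely supported witnesses. By construction it lies below every closed lifting that reflects the divergence. Our central result is that, for all four privacy notions, it also lies above every lifting that reflects the divergence and satisfies a support condition.

Sections 2–4 give background and definitions. The contributions are as follows.

- We prove the graded monad theorem for all relations, with no witness functions, no additivity assumption, and hypotheses on finite sets only (Theorem 5.3). For closed, continuous divergences and closed relations between locally compact Polish spaces, we recover measurable witness functions (Theorem 5.5).
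- For RDP, zCDP and tCDP, we show that the codensity lifting of every relation is given by a Hölder-type inequality. One-point tests determine it, and so do Bernoulli tests. On supported pairs it equals the closure lifting (Theorem 6.1). Maximality and uniqueness follow (Corollary 6.2).
- We obtain a semantics for the logic span-apRHL that retains every valid judgment and supports further rules, including one for unbounded loops (Section 7).
- We separate the closure lifting from the span-lifting, and refute sequential composition for the plain 2-witness lifting (Section 8).

Section 9 discusses related work and Section 10 concludes. Two proofs are deferred to the appendix.

## 2 Background: Motivation and Technical Challenges

### 2.1 Differential Privacy and its Relaxations

Let $\mathcal GX$ be the space of subprobability measures on $X$. For $\alpha>1$, and $\mu,\nu\in\mathcal GX$ with densities $p,q$ with respect to a common measure, the Rényi divergence is

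$$D^\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha}.$$

The integrand is $0$ where $p=0$, and $\infty$ where $p>0=q$. We write $\alpha^*=\alpha/(\alpha-1)$.

Each privacy notion constrains the output measures $\mu,\nu$ of a program on adjacent inputs. All privacy budgets in this table are finite.

| Notion | Constraint |
|---|---|
| $(\varepsilon,\delta)$-DP | $\mu(A)\le e^\varepsilon\nu(A)+\delta$ for all measurable $A$ |
| $(\alpha,\rho)$-RDP | $D^\alpha(\mu\Vert\nu)\le\rho$ |
| $(\xi,\rho)$-zCDP | $D^\alpha(\mu\Vert\nu)\le\xi+\rho\alpha$ for all $\alpha>1$ |
| $(\rho,\omega)$-tCDP | $D^\alpha(\mu\Vert\nu)\le\rho\alpha$ for all $1<\alpha<\omega$ |

Write $\Delta_X[m]\subseteq\mathcal GX\times\mathcal GX$ for the set of pairs within budget $m$.

### 2.2 2-witness Liftings and Span-liftings

Give a relation $R\subseteq X\times Y$ the subspace $\sigma$-algebra. The *2-witness lifting* of Barthe and Olmedo [5] is

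$$R^{\sharp m}=\{(\mathrm{pr}_1\pi_1,\ \mathrm{pr}_2\pi_2):(\pi_1,\pi_2)\in\Delta_R[m]\},$$

where $k\pi$ denotes the image of a measure $\pi$ under a map $k$.

The span-lifting keeps the witnesses as data. It sends a span $X\leftarrow\Phi\to Y$ to the span $\mathcal GX\leftarrow\Delta_\Phi[m]\to\mathcal GY$. Kernels $f,g$ then form a morphism from a relation $R$ to the lifting of a relation $S$ only together with a *witness function*. This is a measurable map $R\to\Delta_S[m]$ that sends each $(x,y)$ to witnesses for $(f(x),g(y))$.

### 2.3 Challenge 1: Composing without Witness Functions

One would like to assume only that $f(x)$ and $g(y)$ are related for each $(x,y)\in R$. A witness function can fail to exist under this assumption, even for Borel relations (Example 8.2). Without one, $(-)^{\sharp m}$ can fail to compose (Example 8.3). To cover all relations, the lifting itself must change.

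### 2.4 Challenge 2: Identifying the Best Lifting

A larger lifting validates more relational postconditions. To show that a lifting cannot be enlarged, we must refute each pair outside it by a private continuation whose composite exceeds the total budget. For zCDP, this continuation must meet its budget at every Rényi order while being almost tight at one prescribed order.

## 3 Mathematical Preliminaries

### 3.1 Measures and Relations

The sub-Giry monad $\mathcal G$ has unit $x\mapsto\mathbf d_x$, the Dirac measure, and Kleisli extension $f^\sharp\mu(B)=\int f(x)(B)\,d\mu(x)$. Finite sets are discrete and may be empty. We identify $\mathcal G1$ with $[0,1]$.

Relations need not be measurable. The notation $(f,g):R\to S$ means that $f,g$ are measurable and $(f(x),g(y))\in S$ whenever $(x,y)\in R$. A relation $R\subseteq X\times Y$ is *total* if its projections $\operatorname{dom}R$ and $\operatorname{ran}R$ are $X$ and $Y$.

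A pair $(\mu,\nu)$ is *supported by $R$* if $\mu$ vanishes on every measurable set disjoint from $\operatorname{dom}R$, and $\nu$ vanishes on every measurable set disjoint from $\operatorname{ran}R$. For total $R$ this is no restriction.

The *setwise topology* on $\mathcal GX$ is the coarsest topology in which $\mu\mapsto\mu(A)$ is continuous for each measurable $A$. A bounded measurable $h$ is a uniform limit of simple functions, so $\mu\mapsto\int h\,d\mu$ is continuous. Hence **every Kleisli extension $f^\sharp$ is setwise continuous**.

### 3.2 Graded Liftings

Fix a preordered monoid $(M,\cdot,1,\preceq)$.

**Definition 3.1** (cf. [15]). A *graded lifting* $L$ assigns a relation $L^mR\subseteq\mathcal GX\times\mathcal GY$ to each $m\in M$ and each relation $R\subseteq X\times Y$ between measurable spaces, subject to three laws.

- **Unit:** $(x,y)\in R$ implies $(\mathbf d_x,\mathbf d_y)\in L^1R$.
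- **Kleisli lifting:** $(f,g):R\to L^nS$ implies $(f^\sharp,g^\sharp):L^mR\to L^{mn}S$.
- **Inclusions:** $m\preceq n$ implies $L^mR\subseteq L^nR$.

It is *closed* if each $L^mR$ is closed in the product of the setwise topologies. It is *supported* if each pair in $L^mR$ is supported by $R$.

**Lemma 3.2.** *Every graded lifting is a graded monad with double strength on the category of relations. In particular:*

1. *if $(k,l):R\to S$ and $(\mu,\nu)\in L^mR$, then $(k\mu,l\nu)\in L^mS$;*
2. *if $(\mu,\nu)\in L^mR$ and $(\mu',\nu')\in L^nS$, then $(\mu\otimes\mu',\nu\otimes\nu')\in L^{mn}(R\mathbin{\dot\times}S)$, where $R\mathbin{\dot\times}S$ is the componentwise product relation.*

*Proof.* For (1), apply the Kleisli law to $x\mapsto\mathbf d_{k(x)}$ and $y\mapsto\mathbf d_{l(y)}$.

For (2), put $f(x)=\mathbf d_x\otimes\mu'$ and $g(y)=\mathbf d_y\otimes\nu'$. If $(x,y)\in R$, the maps $z\mapsto(x,z)$ and $w\mapsto(y,w)$ send $S$ into $R\mathbin{\dot\times}S$. By (1), $(f,g):R\to L^n(R\mathbin{\dot\times}S)$, and the Kleisli law gives the claim.

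All required equations are inherited from $\mathcal G$, since a morphism of relations is determined by its two underlying maps. ∎

## 4 General Statistical Divergences

### 4.1 Basic Properties of Divergences

Only the sublevel sets of a divergence matter here. A *graded family* $\Delta$ is a collection of sets $\Delta_X[m]\subseteq\mathcal GX\times\mathcal GX$, increasing in $m\in M$. An $A$-graded family of divergences in the sense of [21] gives one by setting $\Delta_X[a,\delta]=\{\Delta^a_X\le\delta\}$.

**Definition 4.1.** Let $I,J$ range over finite sets. A graded family is:

- **unital** if $(\mathbf d_i,\mathbf d_i)\in\Delta_I[1]$ for all $i\in I$;
- **finite-composable** if $(f^\sharp p,g^\sharp q)\in\Delta_J[mn]$ whenever $(p,q)\in\Delta_I[m]$ and $(f(i),g(i))\in\Delta_J[n]$ for all $i\in I$;
- **closed** if each $\Delta_I[m]$ is closed in $\mathbb R^I\times\mathbb R^I$;
- **functorial** if $(\mu,\nu)\in\Delta_X[m]$ implies $(k\mu,k\nu)\in\Delta_Y[m]$ for all measurable $k:X\to Y$;
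- **continuous** if $(\mu,\nu)\in\Delta_X[m]$ holds exactly when $(k\mu,k\nu)\in\Delta_I[m]$ for all $I$ and all measurable $k:X\to I$.

A graded lifting $L$ *reflects* $\Delta$ if $L^m\mathrm{Eq}_I=\Delta_I[m]$ for all finite $I$ and all $m$, where $\mathrm{Eq}_I$ is the equality relation.

Continuous families are functorial. A unital, finite-composable family is functorial between finite sets: taking $f(i)=g(i)=\mathbf d_{k(i)}$ gives

$$(p,q)\in\Delta_I[m]\ \Longrightarrow\ (kp,kq)\in\Delta_J[m]\qquad(k:I\to J).\tag{1}$$

The main theorem of [21] assumes reflexivity, composability and additivity on all measurable spaces. The first two already make the family unital, finite-composable and functorial.

### 4.2 Divergences for DP, RDP, zCDP, and tCDP

**Definition 4.2.** A *Rényi family* is given by a nonempty set of orders $O\subseteq(1,\infty)$ and a monotone homomorphism $m\mapsto r_m$ from $M$ to $(\mathbb R^O,+,\le)$. We require its image to contain $\alpha\mapsto t\alpha$ for every $t\ge0$, and set

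$$\Delta_X[m]=\{(\mu,\nu):D^\alpha(\mu\|\nu)\le r_m(\alpha)\text{ for all }\alpha\in O\}.$$

A *privacy family* is a Rényi family, or the DP family graded by $(\varepsilon,\delta)\in[0,\infty)^2$.

RDP, zCDP and tCDP are Rényi families. So is the accounting of all integer moments, as in [1], with $O=\{2,3,\dots\}$ and $M=\mathbb R^O$.

**Lemma 4.3.** *Privacy families are unital, finite-composable, closed and continuous.*

*Proof.* The DP family and each $D^\alpha$ are reflexive, composable and continuous on subprobability measures [21, §4.3]. The corresponding properties in Definition 4.1 pass to the intersection over $\alpha\in O$. Empty index sets cause no difficulty, since $(0,0)$ lies in every $\Delta_J[m]$.

Closedness holds because $\sum_i(p_i-e^\varepsilon q_i)_+$ is continuous and $\sum_ip_i^\alpha q_i^{1-\alpha}$ is lower semicontinuous. ∎

## 5 Approximate Closure Lifting

**Definition 5.1.** A *finite witness* of grade $m$ over $R$ consists of a finite set $I$, points $(x_i,y_i)\in R$ for $i\in I$, and weights $(p,q)\in\Delta_I[m]$. Let $F^mR$ be the set of pairs

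$$\Big(\sum_ip_i\mathbf d_{x_i},\ \sum_iq_i\mathbf d_{y_i}\Big)$$

arising from such witnesses. The *approximate closure lifting* $R^{\natural m}$ is the setwise closure of $F^mR$ in $\mathcal GX\times\mathcal GY$.

This is the topological closure, not merely the set of limits of sequences.

A *finite observation* is a pair of measurable maps $k:X\to I$ and $l:Y\to J$ into finite sets. We write $R_{k,l}=(k\times l)(R)$.

**Lemma 5.2.** *If $(k\mu,l\nu)\in F^mR_{k,l}$ for every finite observation, then $(\mu,\nu)\in R^{\natural m}$.*

*Proof.* A basic neighbourhood of $(\mu,\nu)$ involves finitely many measurable sets. Choose $k,l$ so that these sets are unions of fibres. Take a finite witness for $(k\mu,l\nu)$ and replace each of its points by a preimage in $R$. The resulting element of $F^mR$ agrees with $(\mu,\nu)$ on all fibres, so it lies in the neighbourhood. ∎

### 5.1 The Graded Monad

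**Theorem 5.3.** *Let $\Delta$ be unital and finite-composable.*

1. *The closure lifting is a closed, supported graded lifting, and hence a graded monad with double strength on all relations between measurable spaces.*
2. *It is contained in every closed graded lifting $L$ such that $\Delta_I[m]\subseteq L^m\mathrm{Eq}_I$ for all finite $I$ and all $m$.*
3. *If $\Delta$ is functorial, it contains the image of the span-lifting. That is, for measurable $\rho_1:\Phi\to X$ and $\rho_2:\Phi\to Y$ with joint image in $R$,*
$$(\pi_1,\pi_2)\in\Delta_\Phi[m]\ \Longrightarrow\ (\rho_1\pi_1,\rho_2\pi_2)\in R^{\natural m}.$$
*In particular $R^{\sharp m}\subseteq R^{\natural m}$.*

*Proof.* (1) The unit law, the inclusions and closedness are immediate. Being supported by $R$ is a closed condition that holds on $F^mR$. We prove the Kleisli law in three steps.

First, fix $(p,q)\in\Delta_I[m]$ and consider the continuous map

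$$\mathrm{mix}\big((\mu_i,\nu_i)_{i\in I}\big)=\Big(\sum_ip_i\mu_i,\ \sum_iq_i\nu_i\Big).$$

Suppose that each $(\mu_i,\nu_i)$ lies in $F^nS$, with a witness indexed by $J_i$ and weights $(p^i,q^i)$. Let $J$ be the disjoint union of the $J_i$. By (1) in Section 4.1, each $(p^i,q^i)$ lies in $\Delta_J[n]$. Finite-composability gives

$$\Big(\sum_ip_ip^i,\ \sum_iq_iq^i\Big)\in\Delta_J[mn].$$

Thus $\mathrm{mix}$ sends $(F^nS)^I$ into $F^{mn}S$. By continuity, it sends $(S^{\natural n})^I$ into $S^{\natural mn}$.

Second, let $(f,g):R\to S^{\natural n}$, and let $(\mu,\nu)\in F^mR$ have a witness with points $(x_i,y_i)$ and weights $(p,q)$. Then

$$(f^\sharp\mu,g^\sharp\nu)=\mathrm{mix}\big((f(x_i),g(y_i))_{i\in I}\big)\in S^{\natural mn}.$$

Third, $f^\sharp\times g^\sharp$ is continuous and $S^{\natural mn}$ is closed. So the same conclusion holds for all $(\mu,\nu)\in R^{\natural m}$.

(2) The points of a finite witness define a morphism $\mathrm{Eq}_I\to R$. Lemma 3.2 gives $F^mR\subseteq L^mR$. Now take closures.

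(3) For a finite observation $(k,l)$, push $(\pi_1,\pi_2)$ forward along $\langle k\rho_1,l\rho_2\rangle:\Phi\to R_{k,l}$. By functoriality this gives a finite witness of grade $m$ for $(k\rho_1\pi_1,l\rho_2\pi_2)$. Apply Lemma 5.2. ∎

The second step chooses witnesses at only finitely many points of $R$. This is why no measurable selection is needed.

### 5.2 Recovering Divergences and Witnesses

**Theorem 5.4.** *Let $\Delta$ be unital, finite-composable and closed.*

1. *For relations between finite sets, $R^{\natural m}=F^mR=R^{\sharp m}$. In particular, the closure lifting reflects $\Delta$.*
2. *For every relation, $(\mu,\nu)\in R^{\natural m}$ if and only if $(k\mu,l\nu)\in(R_{k,l})^{\sharp m}$ for all finite observations.*
3. *If $\Delta$ is also continuous, then $\mathrm{Eq}_X^{\natural m}=\Delta_X[m]$ for every measurable space $X$.*

*Proof.* (1) For finite $R$, functoriality between finite sets lets us push the weights of any finite witness forward to $R$. So $F^mR=R^{\sharp m}$. This set is a continuous image of the compact set $\Delta_R[m]$, hence closed. Reflection follows from $\mathrm{Eq}_I\cong I$.

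(2) Combine part (1) with Lemmas 3.2 and 5.2.

(3) The inclusion $\subseteq$ follows from Lemma 3.2, reflection and continuity. For $\supseteq$, apply Theorem 5.3(3) with $\Phi=X$. ∎

These three hypotheses are exactly what is needed. If some closed graded lifting reflects $\Delta$, then its laws at the relations $\mathrm{Eq}_I$ say that $\Delta$ is unital, finite-composable and closed.

For closed relations, the data required by the span-lifting can be reconstructed.

**Theorem 5.5.** *Let $\Delta$ be unital, finite-composable, closed and continuous. Let $X,Y$ be locally compact Polish spaces and let $S\subseteq X\times Y$ be closed. For each $m$ there is a measurable map $\sigma:S^{\natural m}\to\Delta_S[m]$ that sends each pair to witnesses for it. In particular $S^{\natural m}=S^{\sharp m}$.*

The proof is in Appendix A.2.

## 6 Closure Liftings for DP, RDP, zCDP, and tCDP

**Theorem 6.1.** *Let $\Delta$ be a privacy family, $m$ a grade, and $R\subseteq X\times Y$ any relation between measurable spaces. For $(\mu,\nu)\in\mathcal GX\times\mathcal GY$, the following are equivalent.*

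- **(a) All continuations.** *For every measurable space $Z$, every grade $n$ and every $(f,g):R\to\Delta_Z[n]$, we have $(f^\sharp\mu,g^\sharp\nu)\in\Delta_Z[mn]$.*
- **(b) One-point tests.** *Condition (a) holds for the one-point space $Z=1$.*
- **(c) Coin flips.** *Condition (a) holds for $Z=\{0,1\}$ and probability-valued $f,g$.*
- **(d) Explicit form.** *For a Rényi family: for all $\alpha\in O$ and all bounded measurable $u,v\ge0$ with $u(x)^{\alpha^*}\le v(y)$ on $R$,*
$$\Big(\int u\,d\mu\Big)^{\alpha^*}\le e^{r_m(\alpha)}\int v\,d\nu.\tag{2}$$
*For DP with $m=(\varepsilon,\delta)$: $\mu(A)\le e^\varepsilon\nu(B)+\delta$ for all measurable $A,B$ with $R(A)\subseteq B$.*

*Moreover, $R^{\natural m}$ consists exactly of the pairs that are supported by $R$ and satisfy these conditions.*

Condition (a) is the codensity lifting of [22], taken over these grades. Condition (b) has the form asked for in [21, §8.2]. For a Rényi family, the parameter sought there is therefore

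$$\Delta_1[n]=\{(a,b)\in[0,1]^2: a^{\alpha^*}\le e^{r_n(\alpha)}b\text{ for all }\alpha\in O\},\tag{3}$$

and the intersection simplifies to (2). For DP, the equivalence of (a), (b) and (d) is known [20, 22].

**Corollary 6.2 (Maximality and uniqueness).** *Let $\Delta$ be a privacy family. Among the supported graded liftings that reflect $\Delta$, the closure lifting is the largest, and it is the only closed one. On total relations, every closed graded lifting that reflects $\Delta$ equals the closure lifting.*

*Proof.* The closure lifting is closed, supported and reflects $\Delta$ by Theorems 5.3 and 5.4.

Suppose that $L$ reflects $\Delta$. The Kleisli law with $S=\mathrm{Eq}_{\{0,1\}}$ shows that each pair in $L^mR$ satisfies (c). So $L^mR\subseteq R^{\natural m}$ if $L$ is supported or $R$ is total. If $L$ is closed, Theorem 5.3(2) gives the reverse inclusion. ∎

The proof of Theorem 6.1 uses two lemmas.

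### 6.1 Finite Witnesses and Nearly Tight Coins

The first lemma is the locally maximin refinement and proportional response of Chan and Xue [9]. Appendix A.1 gives a proof that allows zero weights and unequal masses.

**Lemma 6.3** (cf. [9]). *Let $X,Y$ be finite and let $(\mu,\nu)$ be supported by $R$. There are $p,q\in\mathcal GR$ with $\mathrm{pr}_1p=\mu$ and $\mathrm{pr}_2q=\nu$, and functions $\varphi:X\to[0,\infty]$ and $\psi:Y\to[0,\infty]$, such that for all $(x,y)\in R$:*

1. *$\varphi(x)\le\psi(y)$;*
2. *if $p(x,y)+q(x,y)>0$, then $\varphi(x)=\psi(y)=p(x,y)/q(x,y)$.*

The second lemma resolves Challenge 2. Write $\mathrm{Bern}(a)$ for the probability measure on $\{0,1\}$ with mass $a$ at $1$.

**Lemma 6.4.** *Let $\alpha>1$, $0<c\le1$ and $\eta>0$. There is $t>0$ such that, for all $u\in[c,1]$ and $v\in[u^{\alpha^*},1]$, the numbers*

$$a=e^{-t(\alpha-1)^2}u,\qquad b=e^{-t\alpha^2}v$$

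*satisfy $D^\beta(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le(t+\eta)\beta$ for every $\beta>1$.*

*Proof.* Put

$$\Lambda=\frac{\log(1/c)}{\alpha-1},\qquad\beta_0=\frac{\alpha^2}{2\alpha-1}\in(1,\alpha),\qquad\kappa=\beta_0(\beta_0-1)>0.$$

Choose $t$ so large that

$$e^{-t(2\alpha-1)}\le c,\qquad\frac{\log2}{\beta_0-1}\le t,\qquad e^{-t\kappa}+e^{\Lambda^2/(4t)}\le e^{\eta\kappa}.$$

The first inequality gives $0<b\le a<1$, and hence $(1-a)^\beta(1-b)^{1-\beta}\le1$. We also have $v\ge u^{\alpha^*}$ and the identities

$$-\beta(\alpha-1)^2+(\beta-1)\alpha^2=\beta(\beta-1)-(\beta-\alpha)^2,\qquad \beta-\alpha^*(\beta-1)=\frac{\alpha-\beta}{\alpha-1}.$$

So the sum $Q_\beta=a^\beta b^{1-\beta}+(1-a)^\beta(1-b)^{1-\beta}$ satisfies

$$Q_\beta\le1+e^{t\beta(\beta-1)-t(\beta-\alpha)^2}\,u^{(\alpha-\beta)/(\alpha-1)}.\tag{4}$$

*Orders $\beta\le\beta_0$.* At $\beta=\beta_0$, the exponential in (4) equals $1$ and the power of $u$ is at most $1$. Thus $Q_{\beta_0}\le2$ and $D^{\beta_0}\le t$. Rényi divergence between probability measures is nondecreasing in the order [11, Theorem 3]. Hence $D^\beta\le t\le(t+\eta)\beta$.

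*Orders $\beta\ge\beta_0$.* The power of $u$ in (4) is at most $e^{\Lambda|\beta-\alpha|}$. Since $\Lambda s-ts^2\le\Lambda^2/(4t)$ for all real $s$, and $\beta(\beta-1)\ge\kappa$, we get

$$Q_\beta\le e^{t\beta(\beta-1)}\big(e^{-t\kappa}+e^{\Lambda^2/(4t)}\big)\le e^{(t+\eta)\beta(\beta-1)}.$$

Take logarithms and divide by $\beta-1$. ∎

### 6.2 Proof of Theorem 6.1

**Step 1: pairs in $R^{\natural m}$ are supported and satisfy (d).** They are supported by Theorem 5.3. Condition (d) is setwise closed, so it suffices to check it on a finite witness.

For DP, $x_i\in A$ implies $y_i\in B$. Hence

$$\mu(A)=\sum_{x_i\in A}p_i\le e^\varepsilon\sum_{x_i\in A}q_i+\delta\le e^\varepsilon\nu(B)+\delta.$$

For a Rényi family, $q_i=0$ implies $p_i=0$, and Hölder's inequality gives

$$\sum_ip_iu(x_i)\le\Big(\sum_ip_i^\alpha q_i^{1-\alpha}\Big)^{1/\alpha}\Big(\sum_iq_iu(x_i)^{\alpha^*}\Big)^{1/\alpha^*}\le\Big(e^{r_m(\alpha)}\sum_iq_iv(y_i)\Big)^{1/\alpha^*}.$$

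**Step 2: supported pairs satisfying (d) lie in $R^{\natural m}$.** Both properties pass from $(\mu,\nu,R)$ to $(k\mu,l\nu,R_{k,l})$, by pulling back sets and functions. By Lemma 5.2, it suffices to find a finite witness when $X$ and $Y$ are finite. Take $p,q,\varphi,\psi$ from Lemma 6.3. We show that $(p,q)\in\Delta_R[m]$.

For DP, let $A=\{\varphi>e^\varepsilon\}$ and $B=\{\psi>e^\varepsilon\}$. Then $R(A)\subseteq B$, and

$$\sum_R(p-e^\varepsilon q)_+=\mu(A)-e^\varepsilon\nu(B)\le\delta.$$

For a Rényi family, Lemma 6.3(2) gives $\nu\{\psi=\infty\}=0$. Applying (2) to the indicators of $\{\varphi=\infty\}$ and $\{\psi=\infty\}$ gives $\mu\{\varphi=\infty\}=0$. So $p/q$ is finite wherever $p+q>0$.

Let $N>0$ bound all finite values of $\varphi$ and $\psi$. For $\alpha\in O$, take $u=\min(\varphi,N)^{\alpha-1}$ and $v=\min(\psi,N)^\alpha$. Then $u(x)^{\alpha^*}\le v(y)$ on $R$, and

$$\int u\,d\mu=\int v\,d\nu=\sum_Rp^\alpha q^{1-\alpha}=:Q.$$

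Inequality (2) reads $Q^{\alpha^*}\le e^{r_m(\alpha)}Q$. This is $D^\alpha(p\|q)\le r_m(\alpha)$. The same $(p,q)$ serves for every $\alpha\in O$, as required.

**Step 3: (d) implies (a).** Let $(f,g):R\to\Delta_Z[n]$.

Consider first a Rényi family. Steps 1 and 2 for $\mathrm{Eq}_Z$, together with Theorem 5.4(3), show for every grade $n$ that $(\mu',\nu')\in\Delta_Z[n]$ if and only if

$$\Big(\int h\,d\mu'\Big)^{\alpha^*}\le e^{r_n(\alpha)}\int h^{\alpha^*}d\nu'\tag{5}$$

for all $\alpha\in O$ and all bounded measurable $h\ge0$. Given $\alpha$ and $h$, put

$$u(x)=\int h\,df(x),\qquad v(y)=e^{r_n(\alpha)}\int h^{\alpha^*}dg(y).$$

By (5), $u(x)^{\alpha^*}\le v(y)$ on $R$. Then (2) is exactly (5) for $(f^\sharp\mu,g^\sharp\nu)$ at grade $mn$.

For DP, let $n=(\varepsilon',\delta')$ and let $E\subseteq Z$ be measurable. Put $u(x)=(f(x)(E)-\delta')_+$ and $v(y)=\min(1,e^{\varepsilon'}g(y)(E))$. Then $u(x)\le v(y)$ on $R$. Apply (d) to $\{u>s\}$ and $\{v>s\}$ and integrate over $s\in[0,1]$. This gives $\int u\,d\mu\le e^\varepsilon\int v\,d\nu+\delta$, and hence

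$$f^\sharp\mu(E)\le e^{\varepsilon+\varepsilon'}g^\sharp\nu(E)+\delta+\delta'.$$

**Step 4: each of (b) and (c) implies (d).** Both are special cases of (a), so this completes the proof.

If $(p,q)\in\Delta_{\{0,1\}}[n]$, then $(p(1),q(1))\in\Delta_1[n]$. Hence each of (b) and (c) implies the following statement.

> $(*)$ If $a:X\to[0,1]$ and $b:Y\to[0,1]$ are measurable and $(\mathrm{Bern}(a(x)),\mathrm{Bern}(b(y)))\in\Delta_{\{0,1\}}[n]$ on $R$, then $(\int a\,d\mu,\int b\,d\nu)\in\Delta_1[mn]$.

For DP, let $R(A)\subseteq B$, and take $a=\mathbf 1_A$ and $b=\frac12\mathbf 1_B$. On $R$ we have $a\le2b$ and $1-a\le2(1-b)$. So $(*)$ applies with $n=(\log2,0)$, and yields $\mu(A)\le e^\varepsilon\nu(B)+\delta$.

For a Rényi family, take $\alpha,u,v$ as in (d). Rescaling to $(su,s^{\alpha^*}v)$ with small $s>0$, we may assume $u,v\le1$. We may also assume $u\ge c$ for some $c\in(0,1]$: replace $u,v$ by $\max(u,c)$ and $\max(v,c^{\alpha^*})$, and let $c\to0$ at the end.

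Fix $\eta>0$, take $t$ from Lemma 6.4, and set

$$a(x)=e^{-t(\alpha-1)^2}u(x),\qquad b(y)=e^{-t\alpha^2}v(y).$$

Choose $n$ with $r_n(\beta)=(t+\eta)\beta$ for all $\beta\in O$. By the lemma, $(*)$ applies. In view of (3), it gives

$$e^{-t\alpha(\alpha-1)}\Big(\int u\,d\mu\Big)^{\alpha^*}\le e^{r_m(\alpha)+(t+\eta)\alpha}\,e^{-t\alpha^2}\int v\,d\nu.$$

The factors involving $t$ cancel. What remains is (2) with an extra factor $e^{\eta\alpha}$. Let $\eta\to0$. ∎

**Remark 6.5.** The last assertion of Theorem 6.1 does not follow from Definition 4.1 alone. The trivially graded family $\Delta_X=\{(\mu,\mu):\mu\in\mathcal GX\}$ has all five properties. Let $R$ be the relation $\le$ on $\{0,1\}$. Every $(f,g):R\to\Delta_Z$ consists of two equal constant maps, so the supported pair $(\mathbf d_1,\mathbf d_0)$ satisfies (a). It has no witnesses, so by Theorem 5.4(1) it lies outside the closure lifting.

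## 7 Case Study: the Program Logic Span-apRHL

We use the language pWHILE of [21]. Memories are finite products of copies of $\{0,1\}$, $\mathbb Z$ and $\mathbb R$, and a command $c$ denotes a subprobability kernel $[\![c]\!]$. A loop $w$ denotes the supremum of the increasing chain of its finite unrollings $[w]_k$.

Fix a privacy family. For arbitrary relations $\Phi,\Psi$ on memories, call the judgment $c_1\sim_mc_2:\Phi\Rightarrow\Psi$ *valid* if

$$([\![c_1]\!],[\![c_2]\!]):\Phi\to\Psi^{\natural m}.$$

Call it *span-valid* if it has a witness function, as in [21]. By Lemma 3.2 and Theorem 5.4(3), a valid judgment whose postcondition equates the outputs establishes the corresponding privacy guarantee.

**Theorem 7.1.** *Every span-valid judgment is valid, and the converse holds when $\Psi$ is closed. Sequential composition and weakening preserve validity. The following rules also hold.*

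1. **Union.** *If $c_1\sim_mc_2:\Phi_j\Rightarrow\Psi$ is valid for all $j$ in an arbitrary index set, so is $c_1\sim_mc_2:\bigcup_j\Phi_j\Rightarrow\Psi$.*
2. **Unbounded loops.** *If $[w_1]_k\sim_m[w_2]_k:\Phi\Rightarrow\Psi$ is valid for all $k$, so is $w_1\sim_mw_2:\Phi\Rightarrow\Psi$.*
3. **Separate orders.** *For a Rényi family, a judgment is valid at grade $m$ if and only if it is valid for $(\alpha,r_m(\alpha))$-RDP for each $\alpha\in O$.*
4. **Transitivity.** *Let $\Psi,\Psi'$ be total, with $\Psi$ Borel. Suppose that $c_1\sim c_2:\Phi\Rightarrow\Psi$ is valid for $(\alpha,r)$-RDP and $c_2\sim c_3:\Phi'\Rightarrow\Psi'$ is valid for $(\beta,s)$-RDP. Then $c_1\sim c_3:\Phi;\Phi'\Rightarrow\Psi;\Psi'$ is valid for $(\gamma,\beta^*r+s)$-RDP, where $\gamma^*=\alpha^*\beta^*$ and the semicolon denotes relational composition.*

*Proof.* Span-validity implies validity by Theorem 5.3(3). For closed $\Psi$, Theorem 5.5 gives the witness function $(x,y)\mapsto\sigma([\![c_1]\!]x,[\![c_2]\!]y)$. Sequential composition and weakening follow from Theorem 5.3(1).

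Rule 1 holds because validity is a pointwise condition. Rule 2 holds because the unrollings converge setwise and $\Psi^{\natural m}$ is closed. Rule 3 follows from Theorem 6.1, since (d) treats each order separately.

For Rule 4, let $\mu,\nu,\zeta$ be the three output measures on inputs linked by $\Phi$ and $\Phi'$. Let $u,w\ge0$ be bounded and Borel, with $u(x)^{\gamma^*}\le w(z)$ on $\Psi;\Psi'$. Put

$$v(y)=\sup\{u(x)^{\alpha^*}:(x,y)\in\Psi\}.$$

Then $v(y)^{\beta^*}\le w(z)$ on $\Psi'$. Each set $\{v>c\}$ is a projection of a Borel set, hence universally measurable [16, Theorem 21.10]. So there are bounded Borel functions $0\le v_-\le v\le v_+$ with equal $\nu$-integrals. Apply (2) to $(u,v_+)$ and then to $(v_-,w)$:

$$\Big(\int u\,d\mu\Big)^{\alpha^*\beta^*}\le\Big(e^r\int v_+\,d\nu\Big)^{\beta^*}\le e^{\beta^*r+s}\int w\,d\zeta.$$

Since $\Psi;\Psi'$ is total, Theorem 6.1 gives the claim. ∎

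Rule 4 has the constants of [RDP-Trans] in [21], which is stated only for postconditions that equate two variables.

## 8 Separating Examples

Fix any privacy family. Every pair $(\pi,\pi)$ lies within the unit grade $1$. Two probability measures lie within grade $1$ only if they are equal.

**Example 8.1 (Witnesses can disappear in a limit).** We use a standard example from coupling theory. Let $R$ be the relation $<$ on $[0,1]$, and let $\lambda$ be Lebesgue measure. Translation by $1/k$ shows that

$$(\lambda|_{[0,1-1/k]},\ \lambda|_{[1/k,1]})\in R^{\sharp1}.$$

These pairs increase to $(\lambda,\lambda)$, which therefore lies in $R^{\natural1}$. Witnesses of grade $1$ for $(\lambda,\lambda)$ would both equal one probability measure $\pi$ on $R$ with $\int(y-x)\,d\pi=0$. This is impossible.

So $R^{\sharp1}\ne R^{\natural1}$, the 2-witness lifting is not closed under suprema of chains, and closedness of $S$ cannot be dropped from Theorem 5.5.

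The next two examples share a construction. Let $\mathbb T=\mathbb R/\mathbb Z$, now with Haar measure $\lambda$. For $C\subseteq\mathbb T^2$ with sections $C_t$, put

$$R_C=\{(t,t):C_t\ne\emptyset\},\qquad S_C=\{((t,a),(t,b)):b-a\in C_t\},\qquad f(t)=\mathbf d_t\otimes\lambda.$$

If $c\in C_t$, the image of $\lambda$ under $a\mapsto((t,a),(t,a+c))$ couples $f(t)$ with itself on $S_C$. Hence

$$(f,f):R_C\to S_C^{\sharp1}\subseteq S_C^{\natural1}.\tag{6}$$

**Example 8.2 (No witness function, at any grade).** There is a Borel set $C$ with all sections nonempty that contains the graph of no Borel function on $\mathbb T$. It is obtained from [16, Exercise 18.17] by a Borel isomorphism. Then $R_C=\mathrm{Eq}_{\mathbb T}$, and $S_C$ is Borel and total.

Suppose that $(f,f)$ had a witness function at some grade. Pushing its first component forward along $b-a$ gives a Borel family of probability measures $\kappa_t$ with $\kappa_t(C_t)=1$. But a Borel set whose sections all have positive measure under a Borel family of probability measures contains the graph of a Borel function [16, Corollary 18.7]. This is a contradiction.

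Thus Theorem 5.3 applies to (6) at zero cost, while the composition rule of [21] does not apply to it at any cost.

**Example 8.3 (The 2-witness lifting does not compose).** A set is *universally null* if it has outer measure zero for every atomless Borel probability measure. Grzegorek [14] proved in ZFC that some universally null set has the same cardinality as some set of positive outer Lebesgue measure. Let $U,T\subseteq\mathbb T$ be such sets, respectively, and let $C$ be the graph of a bijection $h:T\to U$.

Normalized outer measure is a probability measure on the subspace $T$. Its image $\mu$ in $\mathbb T$ is atomless, and its image on the diagonal shows that $(\mu,\mu)\in R_C^{\sharp1}$.

Suppose that $(f^\sharp\mu,f^\sharp\mu)\in S_C^{\sharp m}$ for some $m$, with first witness $\pi$. Let $\kappa$ be the law of $b-a=h(t)$ under $\pi$. The coordinate $t$ has law $\mu$ and $h$ is injective, so $\kappa$ is an atomless probability measure. Every Borel set containing $U$ has $\kappa$-measure $1$, contradicting the choice of $U$.

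Together with (6), this refutes the Kleisli law for $(-)^{\sharp m}$. The relations in this example are not Borel.

## 9 Related Works

**Witness-based liftings.** The finite witnesses of Definition 5.1 and their composition are due to Barthe and Olmedo [5]. Finite-composability and continuity come from [21], where an additional approximability property is used to reach continuous spaces. Barthe, Espitau, Hsu, Sato and Strub [4] proved that their $\star$-lifting agrees with Sato's lifting for DP on discrete distributions.

Chan and Xue [9] found finite witnesses that are optimal for all data-processing divergences at once, using a decomposition that goes back to Fujishige [12]. Chan [8] extended this to closed total relations between Polish spaces. Those results concern a fixed pair of measures. Our proof of Theorem 5.5 uses a compactification and repair argument similar to that in [8], and obtains witnesses that depend measurably on the pair.

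**Witness-free liftings.** Sato [20] introduced the codensity lifting for DP. Sato and Katsumata [22] constructed strong graded relational liftings for general divergences on monads. The existence of *some* relational lifting for RDP, zCDP and tCDP is therefore theirs. Theorem 6.1 and Corollary 6.2 add an explicit form, its identification on supported pairs with the closure of the finite witnesses, and uniqueness.

Balle, Barthe, Gaboardi, Hsu and Sato [3] showed that Rényi divergence is not determined by tests with a bounded number of outcomes. This is consistent with Theorem 6.1(c). Their tests apply the same kernel to both measures, while ours apply different coins and are charged a grade.

**Related techniques.** Building liftings from images of measures on a relation goes back to Goubault-Larrecq, Lasota and Nowak [13]. Taking setwise limits of witnesses is akin to using finitely additive couplings in optimal transport [19]. For the equality relation, (2) is the known Hölder duality between Rényi bounds and power Harnack inequalities; see Altschuler and Chewi [2]. For indicator functions it then reduces to probability preservation [17].

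## 10 Conclusion and Future Work

Closing the finitely witnessed pairs under setwise limits gives a graded monad on all relations, under hypotheses on finite sets only. For DP and every Rényi family, it is the largest supported lifting that reflects the divergence, and the only closed one.

Remark 6.5 shows that the agreement with the codensity lifting fails for some other families, and we do not know a characterization of those for which it holds. Our maximality result is semantic. Whether span-apRHL extends to a relatively complete proof system for this semantics is not settled here.

## A Omitted Proofs

### A.1 Proof of Lemma 6.3

Let $Y_+=\{y:\nu(y)>0\}$, and let $X_+$ be the set of points with an $R$-neighbour in $Y_+$. Consider the nonnegative weights $p$ on $R\cap(X_+\times Y_+)$ with first marginal $\mu|_{X_+}$. They form a nonempty compact set. Choose one that minimizes

$$\sum_{y\in Y_+}\frac{(\mathrm{pr}_2p)(y)^2}{\nu(y)}.$$

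Put $\psi(y)=(\mathrm{pr}_2p)(y)/\nu(y)$ on $Y_+$, and $\psi=\infty$ elsewhere. Put $\varphi(x)=\min\{\psi(y):(x,y)\in R\}$, with $\min\emptyset=\infty$. Property (1) of the lemma is immediate.

If $p(x,y)>0$, then $\varphi(x)=\psi(y)$. Otherwise $x$ has a neighbour $y'$ with $\psi(y')<\psi(y)$, and necessarily $y'\in Y_+$. Moving mass from $(x,y)$ to $(x,y')$ changes the objective at rate $2(\psi(y')-\psi(y))<0$, contradicting minimality.

Each $x\notin X_+$ with $\mu(x)>0$ has a neighbour $y$, by the support condition. Choose one and extend $p$ by $p(x,y)=\mu(x)$. Here $\varphi(x)=\psi(y)=\infty$. Now $\mathrm{pr}_1p=\mu$.

Define $q$ on the pairs ending in $y$ as follows.

- If $0<\psi(y)<\infty$, put $q(x,y)=p(x,y)/\psi(y)$.
- If $\psi(y)=\infty$, put $q(x,y)=0$.
- If $\psi(y)=0$, then $y\in Y_+$ has a neighbour $x$, by the support condition. Put all the mass $\nu(y)$ on this one pair. There $p(x,y)=0$ and $\varphi(x)=0$.

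In each case $(\mathrm{pr}_2q)(y)=\nu(y)$, and property (2) of the lemma holds. ∎

### A.2 Proof of Theorem 5.5

If $S$ is empty, then $F^mS=S^{\sharp m}$ has at most one element and is closed, so the claim is trivial. Assume $S\ne\emptyset$.

Let $\hat X,\hat Y$ be the one-point compactifications, which are compact and metrizable. Let $K$ be the closure of $S$ in $\hat X\times\hat Y$. Since $S$ is closed, $K\cap(X\times Y)=S$. In the weak topology, $\mathcal GK$ is compact metrizable, and its Borel $\sigma$-algebra is the sub-Giry $\sigma$-algebra [16, §17.E]. The same holds for $\mathcal G\hat X$ and $\mathcal G\hat Y$.

*The set $\Delta_K[m]$ is weakly closed.* Let $(\pi_1,\pi_2)$ be a weak limit of elements of $\Delta_K[m]$. Let $\mathcal A$ be the algebra of Borel sets whose boundary is $(\pi_1+\pi_2)$-null.

Suppose that $k:K\to I$ has fibres in $\mathcal A$, with $I$ finite. Then the image measures under $k$ converge. Since $\Delta$ is functorial and closed, $(k\pi_1,k\pi_2)\in\Delta_I[m]$.

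The algebra $\mathcal A$ contains arbitrarily small balls around every point, so it generates the Borel sets. Every finite Borel partition can therefore be approximated in $(\pi_1+\pi_2)$-measure by partitions from $\mathcal A$ with the same index set. By closedness, $(k\pi_1,k\pi_2)\in\Delta_I[m]$ for every Borel $k:K\to I$. By continuity of $\Delta$, $(\pi_1,\pi_2)\in\Delta_K[m]$.

*Selecting witnesses on $K$.* The marginal map $\Delta_K[m]\to\mathcal G\hat X\times\mathcal G\hat Y$ is weakly continuous, so its image $H$ is compact. A continuous surjection between compact metrizable spaces has a Borel right inverse [18, Chapter I, §4]. Let $s:H\to\Delta_K[m]$ be one.

The inclusion $\iota:\mathcal GX\times\mathcal GY\to\mathcal G\hat X\times\mathcal G\hat Y$ is measurable, and continuous from the setwise topology to the weak topology. By functoriality it maps $F^mS$ into $H$. Hence it maps $S^{\natural m}$ into $H$.

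*Returning to $S$.* The sections of $S$ are $\sigma$-compact. By the Arsenin–Kunugui theorem [16, Theorem 18.18], a Borel set with $\sigma$-compact sections has a Borel projection and a Borel uniformization. So $\operatorname{dom}S$ and $\operatorname{ran}S$ are Borel, and there are Borel maps $a,b$ on them with $(x,a(x))\in S$ and $(b(y),y)\in S$.

Define a Borel map $r:K\to S$ as follows. It is the identity on $S$, and

$$r(x,\infty)=(x,a(x))\quad(x\in\operatorname{dom}S),\qquad r(\infty,y)=(b(y),y)\quad(y\in\operatorname{ran}S).$$

All other points go to one fixed element of $S$. Thus $r$ preserves the first coordinate whenever it lies in $\operatorname{dom}S$, and the second whenever it lies in $\operatorname{ran}S$.

For $(\mu,\nu)\in S^{\natural m}$, write $s(\iota(\mu,\nu))=(\pi_1,\pi_2)$ and put $\sigma(\mu,\nu)=(r\pi_1,r\pi_2)$. This map is measurable, and it takes values in $\Delta_S[m]$ by functoriality. Since $(\mu,\nu)$ is supported by $S$, the map $r$ preserves the first coordinate $\pi_1$-almost everywhere and the second $\pi_2$-almost everywhere. So $r\pi_1$ has first marginal $\mu$, and $r\pi_2$ has second marginal $\nu$. ∎
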